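# A short convergence proof for partially approximate Newton methods in distributed minimax optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** PANDA is a distributed second-order method for strongly-convex-strongly-concave minimax problems. Xiao et al. (2025) proved that it converges at a linear-quadratic rate in a weighted gradient norm. We give a short, self-contained proof of this theorem and of the general theorem on partially approximate Newton steps from which it follows. One matrix inequality, visible in the definition of the Schur complement, controls the residual, the length of the step, and the change of the norm between iterates. The simpler argument also gives a stronger bound: the condition number disappears from the quadratic term, and the linear coefficient for PANDA becomes the best possible.

**Keywords** Distributed optimization · Minimax optimization · Approximate Newton methods · Schur complement

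## 1 Introduction

The problem studied in this paper is

$$
\min_{x\in\mathbb R^{n_x}}\max_{y\in\mathbb R^{n_y}} f(x,y)\overset{\text{def}}{=}\frac1m\sum_{i=1}^m f^i(x,y), \tag{1}
$$

where client $i$ holds $f^i$, and $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. In applications such as AUC maximization and fairness-aware learning, $n_x$ is much larger than $n_y$ (Liu et al., 2022). The only block of the Hessian that is expensive to transmit is then $\nabla^2_{xx}f$.

For convex minimization, one can avoid transmitting Hessians by averaging local Newton directions. This replaces the arithmetic mean of the local Hessians with their harmonic mean. The idea underlies DANE on quadratic objectives (Shamir et al., 2014) and GIANT (Wang et al., 2018).

For minimax problems, Liu et al. (2022) developed quasi-Newton methods that approximate only the large block. Xiao et al. (2025) combined the two ideas in PANDA, which they analyzed as a special partially approximate Newton (PAN) method. Their main result, Theorem 4.3, assumes that every local $xx$ block is within relative error $\eta\in(0,1)$ of the global one. It states that a weighted gradient norm $\lambda$ satisfies

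$$
\lambda_{t+1}\le\frac{\eta^2}{1-\eta}\lambda_t+\frac{12\kappa_g^2\kappa_H(1-\eta+\eta^2)^2}{\sqrt\mu\,(1-\eta)^2}\lambda_t^2. \tag{2}
$$

Here $\kappa_g\ge1$ and $\kappa_H$ are the Lipschitz constants of the gradient and the Hessian, divided by $\mu$.

Their proof is the only one we know. It uses block inversion, the Woodbury identity, and separate estimates for the four blocks of a scaled inverse. It must also follow the weight in $\lambda$, a Schur complement that moves with the iterate. For this it imports a stability lemma of Liu et al. (2022, Lemma 4.3), which is the source of the factor $\kappa_g^2$. The same factor occurs in the Euclidean Lipschitz bound for the Schur complement (Chen et al., 2023, Proposition 1). This raises a question: *Can one elementary estimate do the work of all these steps?*

We show that it can. Eliminating $y$ from the Newton system produces a matrix $T$ and the Schur complement $P$. Strong convexity and strong concavity give at once

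$$
\mu T^\top T\preceq P.
$$

The PAN theorem follows from this inequality and Taylor's formula. The PANDA theorem needs one more fact, the scalar identity $s(2-s)=1-(1-s)^2$.

### 1.1 Contribution

The paper has three results.

(a) We prove the stability of the weighted norm by a short direct computation, with no dependence on $\kappa_g$ (Lemma 3.2). This replaces the imported lemma.

(b) We prove the PAN theorem of Xiao et al. (2025, Theorem 3.2) with $12\kappa_g^2$ replaced by $5/2$ (Theorem 3.3).

(c) We deduce (2), for every $\eta\in(0,1)$, in the stronger form
$$
\lambda_{t+1}\le\frac{\eta^2}{1-\eta^2}\lambda_t+\frac{5\kappa_H}{2\sqrt\mu\,(1-\eta^2)^2}\lambda_t^2
$$
(Theorem 4.3). The linear coefficient is attained. The argument also covers sketched local Hessians (Theorem 4.5).

**Organization** Section 2 fixes the notation. Section 3 treats PAN, Sect. 4 treats the distributed methods, and Sect. 5 concludes. Appendices A and B contain the convergence proofs, which rely on no cited result.

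## 2 Preliminaries

### 2.1 Notation and assumptions

Write $z=(x,y)$. Let $g=(g_x,g_y)$ be the gradient of $f$ at $z$, and let $H$ be the Hessian, with blocks $H_{xx}$, $H_{xy}=H_{yx}^\top$ and $H_{yy}$. Set $H^i_{xx}=\nabla^2_{xx}f^i(z)$. A subscript $+$ denotes evaluation at a second point $z_+$. All vectors are columns, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Assumption 2.1** The functions $f^i$ are twice differentiable. There are constants $\mu>0$ and $L_H\ge0$ such that, for all $z$ and $z_+$,

$$
H_{xx}\succeq\mu I,\qquad -H_{yy}\succeq\mu I,\qquad \|H_+-H\|\le L_H\|z_+-z\|.
$$

We put $\kappa_H=L_H/\mu$.

Xiao et al. (2025) also assume that the gradient is Lipschitz and that each sample loss is convex in $x$. We use neither condition.

### 2.2 The weighted gradient norm

Define

$$
K\overset{\text{def}}{=}-H_{yy}^{-1}H_{yx},\qquad
T\overset{\text{def}}{=}\begin{bmatrix}I\\K\end{bmatrix},\qquad
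P\overset{\text{def}}{=}H_{xx}+H_{xy}K .
$$

Thus $P$ is the Schur complement of $H_{yy}$ in $H$. It is positive definite, because

$$
H_{xy}K=K^\top(-H_{yy})K\succeq0. \tag{3}
$$

The convergence measure of Liu et al. (2022) and Xiao et al. (2025) is

$$
\lambda\overset{\text{def}}{=}\|P^{-1/2}g_x\|+\frac2{\sqrt\mu}\|g_y\|.
$$

## 3 The analysis of the partially approximate Newton method

Given an approximation $\tilde H_{xx}$ of $H_{xx}$, the PAN step is

$$
z_+=z-d,\qquad
\begin{bmatrix}\tilde H_{xx}&H_{xy}\\H_{yx}&H_{yy}\end{bmatrix}d=g. \tag{4}
$$

The step is well defined exactly when $C\overset{\text{def}}{=}\tilde H_{xx}+H_{xy}K$ is invertible. In numerical linear algebra, the matrix in (4) is known as a constraint preconditioner (Dollar et al., 2007).

The analysis rests on the following observation.

**Lemma 3.1** *Under Assumption 2.1,*

$$
HT=\begin{bmatrix}P\\0\end{bmatrix}\qquad\text{and}\qquad\|TP^{-1/2}\|\le\frac1{\sqrt\mu}.
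$$

*In particular, the blocks $P^{-1/2}$ and $KP^{-1/2}$ have norm at most $1/\sqrt\mu$.*

Applying it at two points shows how the weighted norm changes.

**Lemma 3.2** *Under Assumption 2.1, for all $z$, $z_+$ and $u\in\mathbb R^{n_x}$,*

$$
\|P_+^{-1/2}u\|\le\big(1+\kappa_H\|z_+-z\|\big)\|P^{-1/2}u\|.
$$

The two lemmas yield the rate of PAN.

**Theorem 3.3** *Let Assumption 2.1 hold, and suppose that $\|I-P^{1/2}C^{-1}P^{1/2}\|\le\rho$ for some $\rho\ge0$. Then the step (4) satisfies*

$$
\lambda_+\le\rho\lambda+\frac{5\kappa_H(1+\rho)^2}{2\sqrt\mu}\lambda^2. \tag{5}
$$

Since $5/2\le12\kappa_g^2$, this contains Theorem 3.2 of Xiao et al. (2025). If $\rho<1$, it gives $\lambda_+\le\frac{1+\rho}2\lambda$ whenever $\kappa_H\lambda\le\frac{(1-\rho)\sqrt\mu}{5(1+\rho)^2}$, a condition that does not involve $\kappa_g$.

**Remark 3.4** Several ingredients have earlier sources. Like Xiao et al. (2025), we split the new gradient into a linear residual and a Taylor remainder, as is standard for inexact Newton methods (Dembo et al., 1982). Their estimate (D5) is the bound on the block $KP^{-1/2}$, with $2/\sqrt\mu$ in place of $1/\sqrt\mu$. The quadratic form behind Lemma 3.1 is also used by Zhang et al. (2026, Lemma B.2) to bound the sensitivity of a proximal saddle point. The identity in the proof of Lemma 3.2 is the upper left block of the classical formula $H_+^{-1}-H^{-1}=H_+^{-1}(H-H_+)H^{-1}$; see Stewart (1995) for related perturbation results. The saving here comes from bounding the whole matrix $TP^{-1/2}$ once and using that bound throughout.

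## 4 Partially approximate Newton methods in the distributed setting

We recall PANDA in Sect. 4.1, state the main theorem in Sect. 4.2, and allow sketched Hessians in Sect. 4.3.

### 4.1 The PANDA algorithm

Suppose that the matrices $H^i_{xx}$ are positive definite. In the first round of an iteration, the server forms $g$, $H_{xy}$ and $H_{yy}$ by averaging. In the second round it forms

$$
q=\frac1m\sum_{i=1}^m(H^i_{xx})^{-1}g_x,\qquad Q=\frac1m\sum_{i=1}^m(H^i_{xx})^{-1}H_{xy}.
$$

The matrix $H_{yy}-H_{yx}Q$ is negative definite; let $\Delta$ be its inverse. The next iterate is $z_+=z-d$, where

$$
d_x=q-Q\Delta g_y+Q\Delta Q^\top g_x,\qquad d_y=\Delta(g_y-H_{yx}q).
$$

The following fact is Proposition 4.1 of Xiao et al. (2025). We verify it for completeness.

**Proposition 4.1** *The PANDA step is (4) with $\tilde H_{xx}=\big[\frac1m\sum_i(H^i_{xx})^{-1}\big]^{-1}$.*

*Proof* Since $Q^\top g_x=H_{yx}q$, we have $d_x=q-Qd_y=\tilde H_{xx}^{-1}(g_x-H_{xy}d_y)$. This is the first row of (4). The second is $H_{yx}d_x+H_{yy}d_y=H_{yx}q+\Delta^{-1}d_y=g_y$. □

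### 4.2 Convergence analysis of PANDA

It remains to find $\rho$ for a harmonic mean. We use the linear bounds on $1/s$ familiar from the matrix Kantorovich inequality (Marshall & Olkin, 1990; Moslehian, 2012). PANDA needs only the case $\varepsilon=0$ of the next lemma.

**Lemma 4.2** *Let Assumption 2.1 hold and let $0\le\varepsilon\le\eta<1$. Suppose that symmetric matrices $A_1,\dots,A_m$ satisfy*

$$
(1-\eta)H_{xx}\preceq A_i\preceq(1+\eta)H_{xx}\ \text{ for all } i,\qquad
(1-\varepsilon)H_{xx}\preceq\frac1m\sum_{i=1}^mA_i\preceq(1+\varepsilon)H_{xx}. \tag{6}
$$

*Then $\tilde H_{xx}=\big[\frac1m\sum_iA_i^{-1}\big]^{-1}$ satisfies the hypothesis of Theorem 3.3 with $\rho=\dfrac{\varepsilon+\eta^2}{1-\eta^2}$.*

Combining this with Theorem 3.3 gives the main result.

**Theorem 4.3** *Let Assumption 2.1 hold and let $\eta\in(0,1)$. Suppose that at the current iterate $(1-\eta)H_{xx}\preceq H^i_{xx}\preceq(1+\eta)H_{xx}$ for all $i$. Then the PANDA step satisfies*

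$$
\lambda_+\le\frac{\eta^2}{1-\eta^2}\lambda+\frac{5\kappa_H}{2\sqrt\mu\,(1-\eta^2)^2}\lambda^2. \tag{7}
$$

*In particular, (2) holds.*

**Remark 4.4** The linear coefficient in (7) cannot be reduced. Take $m=2$ and $n_x=n_y=1$, and let $f^1,f^2$ be $\frac12(1\pm\eta)x^2-\frac12y^2$. Then $\kappa_H=0$, $P=1$ and $\tilde H_{xx}=1-\eta^2$. PANDA maps $(x,0)$ to $\big(-\frac{\eta^2}{1-\eta^2}x,\,0\big)$, so equality holds in (7).

Table 1 compares the two proofs.

**Table 1** Ingredients of the convergence proof for PANDA

| Task | Xiao et al. (2025) | This paper |
|---|---|---|
| Change of the norm | Lemma imported from Liu et al. (2022) | Lemma 3.1 at two points |
| Coupling of $x$ and $y$ | Second Schur complement and Woodbury identity | Lower block in Lemma 3.1 |
| Length of the step | Four blocks of a scaled inverse | Lemma 3.1 and the triangle inequality |
| Harmonic mean | Matrix error expansion | Average of a scalar inequality |

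### 4.3 Extension to the GIANT-PANDA algorithm

GIANT-PANDA runs the iteration of Sect. 4.1 with a sketch $A_i$ in place of each $H^i_{xx}$. The mean of the sketches need not equal $H_{xx}$.

**Theorem 4.5** *Let Assumption 2.1 hold, and suppose that the sketches satisfy (6) with $\eta\in(0,1)$ and $\varepsilon=\eta/\sqrt m$. Then the GIANT-PANDA step satisfies (5) with*

$$
\rho=\frac{\eta/\sqrt m+\eta^2}{1-\eta^2}\le\frac{\eta}{\sqrt m}+\frac{\eta^2}{1-\eta}.
$$

**Remark 4.6** Theorems 3.2 and 4.3 of Xiao et al. (2025) are deterministic and are proved here in full. Their Corollary 4.4 and Theorem 4.8 add sampling bounds, whose only role is to ensure (6) with high probability. We do not reprove those sampling bounds. On the same events, Theorems 4.3 and 4.5 above give the improved rates.

## 5 Conclusion

The linear-quadratic rate of PANDA follows from the inequality $\mu T^\top T\preceq P$, Taylor's formula, and a scalar bound on $1/s$. The proof needs no Lipschitz constant for the gradient, and it gives the exact worst-case linear coefficient. We have not optimized the constant $5/2$. It would be interesting to know whether Lemma 3.2 also enlarges the known region of convergence of partial-quasi-Newton methods.

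## Appendix A The proofs for Sect. 3

### A.1 The proof of Lemma 3.1

*Proof* The two block rows of $HT$ are $H_{xx}+H_{xy}K=P$ and $H_{yx}+H_{yy}K=0$. By (3) and Assumption 2.1,

$$
P=H_{xx}+K^\top(-H_{yy})K\succeq\mu(I+K^\top K)=\mu T^\top T.
$$

Multiplying by $P^{-1/2}$ on the left and right gives the norm bound. □

### A.2 The proof of Lemma 3.2

*Proof* We may assume $u\ne0$. Put $a=\|P^{-1/2}u\|$ and $w=TP^{-1}u$, and define $a_+$ and $w_+$ in the same way at $z_+$. Lemma 3.1 gives

$$
Hw=H_+w_+=(u,0),\qquad\|w\|\le a/\sqrt\mu,\qquad\|w_+\|\le a_+/\sqrt\mu .
$$

The first blocks of $w$ and $w_+$ are $P^{-1}u$ and $P_+^{-1}u$. Hence $w_+^\top Hw=a_+^2$ and $w^\top H_+w_+=a^2$. Since $H_+$ is symmetric,

$$
a_+^2-a^2=w_+^\top(H-H_+)w\le\kappa_H\|z_+-z\|\,a\,a_+ .
$$

Dividing by $a_++a$, which is at least $a_+$, gives $a_+-a\le\kappa_H\|z_+-z\|\,a$. □

### A.3 The proof of Theorem 3.3

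*Proof* The second row of (4) says that $d_y=Kd_x+H_{yy}^{-1}g_y$. Substituting this into the first row, we obtain

$$
d=Td_x+(0,H_{yy}^{-1}g_y),\qquad Cd_x=g_x+K^\top g_y. \tag{8}
$$

Put $h=P^{-1/2}(g_x+K^\top g_y)$ and $R=P^{1/2}C^{-1}P^{1/2}$, so that $P^{1/2}d_x=Rh$. The bound on $KP^{-1/2}$ in Lemma 3.1 gives

$$
\|h\|+\frac{\|g_y\|}{\sqrt\mu}\le\lambda. \tag{9}
$$

*The step.* By (8), Lemma 3.1, $\|R\|\le1+\rho$ and (9),

$$
\sqrt\mu\,\|d\|\le\|Rh\|+\frac{\|g_y\|}{\sqrt\mu}\le(1+\rho)\lambda. \tag{10}
$$

*The residual.* The matrix in (4) differs from $H$ only in its upper left block, where the difference is $C-P$. Hence $g-Hd=(u,0)$ with $u=(C-P)d_x$, and

$$
\|P^{-1/2}u\|=\|h-Rh\|\le\rho\lambda. \tag{11}
$$

*The new gradient.* Taylor's formula gives $g_+=(u,0)+e$ with $\|e\|\le\frac12L_H\|d\|^2$. We use $\|P_+^{-1/2}\|\le1/\sqrt\mu$, then Lemma 3.2 with (11), and finally (10):

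$$
\begin{aligned}
\lambda_+&\le\|P_+^{-1/2}u\|+\frac3{\sqrt\mu}\|e\|\\
&\le(1+\kappa_H\|d\|)\rho\lambda+\frac32\kappa_H\sqrt\mu\,\|d\|^2\\
&\le\rho\lambda+\frac{\kappa_H}{\sqrt\mu}\Big(\rho(1+\rho)+\frac32(1+\rho)^2\Big)\lambda^2 .
\end{aligned}
$$

Since $\rho\le1+\rho$, this implies (5). □

## Appendix B The proofs for Sect. 4

### B.1 The proof of Lemma 4.2

*Proof* For $|s-1|\le\eta$, the number $s(2-s)=1-(1-s)^2$ lies in $[1-\eta^2,1]$. Therefore

$$
2-s\le\frac1s\le\frac{2-s}{1-\eta^2}.
$$

The symmetric matrix $X_i=H_{xx}^{-1/2}A_iH_{xx}^{-1/2}$ has its eigenvalues in $[1-\eta,1+\eta]$, so $2I-X_i\preceq X_i^{-1}\preceq(2I-X_i)/(1-\eta^2)$. Averaging over $i$ and using (6),

$$
(1-\varepsilon)I\preceq H_{xx}^{1/2}\tilde H_{xx}^{-1}H_{xx}^{1/2}\preceq\frac{1+\varepsilon}{1-\eta^2}I=(1+\rho)I.
$$

Equivalently, $(1-\varepsilon)\tilde H_{xx}\preceq H_{xx}\preceq(1+\rho)\tilde H_{xx}$. As Xiao et al. (2025) do, we now add $H_{xy}K$ to both matrices. This term is positive semidefinite by (3), and $1-\varepsilon\le1\le1+\rho$, so

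$$
(1-\varepsilon)C\preceq P\preceq(1+\rho)C.
$$

The eigenvalues of the symmetric matrix $P^{1/2}C^{-1}P^{1/2}$ therefore lie in $[1-\varepsilon,1+\rho]$. Since $\varepsilon\le\rho$, the claim follows. □

### B.2 The proof of Theorem 4.3

*Proof* By (1), the mean of the $H^i_{xx}$ is $H_{xx}$. So (6) holds with $A_i=H^i_{xx}$ and $\varepsilon=0$. Proposition 4.1, Lemma 4.2 and Theorem 3.3 give (5) with $\rho=\eta^2/(1-\eta^2)$, which is (7). The bound (2) follows because

$$
\rho\le\frac{\eta^2}{1-\eta},\qquad 1+\rho\le\frac{1-\eta+\eta^2}{1-\eta},\qquad \frac52\le12\kappa_g^2 .
$$

□

### B.3 The proof of Theorem 4.5

*Proof* The proof of Proposition 4.1 applies with $A_i$ in place of $H^i_{xx}$. Lemma 4.2 and Theorem 3.3 then give (5) with the stated $\rho$. Since $\varepsilon\le\eta$,

$$
\rho=\varepsilon+\frac{(1+\varepsilon)\eta^2}{1-\eta^2}\le\varepsilon+\frac{\eta^2}{1-\eta}.
$$

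□
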